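# A sharp growth threshold for quantitative universal approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal approximation theorem holds for every continuous non-polynomial activation function $\sigma$, but it does not bound the number of hidden units. We determine when such a bound exists if nothing beyond continuity is assumed about the local behaviour of $\sigma$.

(i) If $\sigma$ is non-affine and grows at most linearly, then residual networks of width $6$ approximate ReLU uniformly within $\varepsilon$ using $\mathcal O(\log^2(1/\varepsilon))$ hidden units. Consequently, polynomials need polylogarithmically many units, and $C^s$ functions of $n$ variables need at most $\varepsilon^{-n/(2s)}$ units up to logarithms.

(ii) Linear growth is the exact threshold. Below any superlinear function there is a continuous non-polynomial $\sigma$ whose networks, of any architecture and with any real weights, approximate every non-affine Lipschitz function as slowly as we please.

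(iii) Skip connections are essential. Without them, the convergence can be arbitrarily slow for a bounded $\sigma$, however the depth is chosen.

## 1 Introduction and Overview

A neural network computes a function by alternating affine operations with applications of a fixed *activation function* $\sigma:\mathbb R\to\mathbb R$. Each application of $\sigma$ is a *hidden unit*. The universal approximation theorem states that one hidden layer suffices to approximate any continuous function uniformly on a compact set. It was proved for sigmoidal $\sigma$ by Cybenko (1989), for bounded continuous non-constant $\sigma$ by Hornik (1991), and for all continuous non-polynomial $\sigma$ by Leshno et al. (1993).

Chong (2020) sought a quantitative version under this last hypothesis alone. That paper proposes that $\binom{n+d}{d}$ hidden units suffice for polynomials of degree $d$ in $n$ variables, whatever the accuracy $\varepsilon$, and that $\mathcal O(\varepsilon^{-n})$ suffice for continuous functions. These bounds do not hold in the stated generality, and we do not use them. For example, a one-hidden-layer ReLU network with $N$ units has at most $N+1$ linear pieces on a segment, so it needs $N\in\Omega(\varepsilon^{-1/2})$ to approximate $x^2$. The question remains, together with Chong's closing question about the roles of depth and architecture. *Is an activation function that is universal automatically efficient, at least in a suitable architecture?*

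The uniform approximation rates that we know of all assume more about $\sigma$. Mhaskar (1996) assumes smoothness. Results for deep networks assume a kink, a point with non-zero second derivative, or prescribed asymptotics at $\pm\infty$ (Ohn & Kim, 2019; Yarotsky & Zhevnerchuk, 2020; Zhang et al., 2024). The estimates of Kratsios & Papon (2022) allow rougher $\sigma$, but depend on its modulus of continuity.

We show that the answer is decided by the growth of $\sigma$. If $|\sigma(t)|\le C(1+|t|)$, then residual $\sigma$-networks simulate a ReLU unit with polylogarithmic overhead, however irregular $\sigma$ is. For Hornik's class of bounded activation functions, the overhead is $\mathcal O(\log(1/\varepsilon))$. The proof invokes the universal approximation theorem only at a fixed accuracy, and obtains all further accuracy by feedback.

We then prove that neither the growth condition nor the skip connections can be dropped. With slightly superlinear growth, no architecture guarantees any rate, even for $x^2$. Without skip connections, no rate is guaranteed even for bounded $\sigma$. Both lower bounds allow arbitrary depth and arbitrary real weights.

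**Outline:** Section 2 fixes notation. Section 3 states the results, and Section 4 derives some consequences. Section 5 proves the upper bound, and Section 6 proves the two lower bounds. Section 7 gives open questions. Two proofs are deferred to the appendices.

## 2 Preliminaries

### 2.1 Notation and definitions

Throughout, $\sigma$ is continuous, and $x_+=\max(x,0)$ is the ReLU function. A *$\sigma$-network* with $N$ hidden units takes an input $x\in\mathbb R^n$, computes
$$y_i=\sigma\big(A_i(x,y_1,\dots,y_{i-1})\big)\qquad(1\le i\le N),$$
and outputs $A(x,y_1,\dots,y_N)$. Here $A_1,\dots,A_N,A$ are arbitrary affine maps. The argument of $\sigma$ is the *pre-activation* of unit $i$. This definition allows any depth and any skip connections. We single out two special cases.

A network is *plain* if its units form one or more layers, the first layer reads only $x$, each later layer reads only the preceding layer, and the output reads only the last layer.

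A *residual network of width $W$* is a composition of an affine map into $\mathbb R^W$, then $N$ blocks $\xi\mapsto \xi+\sigma(a\cdot\xi+b)\,c$ with $a,c\in\mathbb R^W$ and $b\in\mathbb R$, and then an affine map; cf. Lin & Jegelka (2018).

A *program with $W$ registers* is a residual network of width $W$ in which affine maps of $\mathbb R^W$ may be inserted between blocks. On compact sets, a program is a uniform limit of residual networks with the same $W$ and $N$. Indeed, we can perturb the inserted maps to be invertible and then move them to the end, because the conjugate of a block by an invertible affine map is a block. A program can evaluate a one-hidden-layer network by accumulating its terms in one spare register.

For $f:[0,1]^n\to\mathbb R$, let $E_N^\sigma(f)$ be the infimum of $\|f-F\|_\infty$ over all $\sigma$-networks $F$ with at most $N$ hidden units. Define $E_N^{\sigma,\mathrm{plain}}(f)$ likewise for plain networks.

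### 2.2 Background on approximation theory

We use two published results.

**Theorem 2.1** (Leshno et al., 1993). *If $\sigma$ is continuous and non-polynomial, then plain $\sigma$-networks with one hidden layer are dense in $C(X)$ for every compact $X\subseteq\mathbb R^n$.*

**Theorem 2.2** (Yarotsky, 2017, proof of Prop. 2). *Let $T(x)=2x-4(x-\frac12)_+$, and let $T^j$ be its $j$-th iterate. Then $\big|x^2-x+\sum_{j=1}^k4^{-j}T^j(x)\big|\le4^{-k-1}$ on $[0,1]$.*

## 3 Main Results

**Theorem 3.1.** *Let $\sigma$ be continuous and non-affine, with $|\sigma(t)|\le C_0(1+|t|)$ for all $t$. There is a constant $C_\sigma$ such that for every $0<\varepsilon\le\frac12$, some residual $\sigma$-network $F$ of width $6$, with at most $C_\sigma\log^2(1/\varepsilon)$ hidden units, satisfies*
$$|F(x)-x_+|\le\varepsilon\qquad\text{for all }x\in[-1,1].$$
*If $\sigma$ is bounded or uniformly continuous, then $C_\sigma\log(1/\varepsilon)$ hidden units suffice.*

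**Theorem 3.2.** *Let $\Psi:\mathbb R\to[1,\infty)$ satisfy $\Psi(t)/|t|\to\infty$ as $|t|\to\infty$, and let $(\varepsilon_N)$ be any positive sequence tending to $0$. There is a continuous non-polynomial $\sigma$ with $|\sigma|\le\Psi$ such that, for every $n$ and every non-affine Lipschitz function $f:[0,1]^n\to\mathbb R$,*
$$E^\sigma_N(f)\ge\varepsilon_N\qquad\text{for all sufficiently large }N.$$

**Theorem 3.3.** *Let $(\varepsilon_N)$ be any positive sequence tending to $0$. There is a bounded continuous non-constant $\sigma$ such that, for every $n$ and every non-constant Lipschitz function $f:[0,1]^n\to\mathbb R$,*
$$E^{\sigma,\mathrm{plain}}_N(f)\ge\varepsilon_N\qquad\text{for all sufficiently large }N.$$

## 4 Discussion

Theorem 3.1 gives bounds for polynomials and for smooth functions. The proof of the following corollary is in Appendix B.

**Corollary 4.1.** *Let $\sigma$ be continuous, non-affine and of at most linear growth.*

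1. *Every polynomial map $[0,1]^n\to\mathbb R^m$ of degree at most $d$, with coefficients in $[-1,1]$, is approximated within $\varepsilon$ in each coordinate by a $\sigma$-network with $\mathcal O(\log^3(1/\varepsilon))$ hidden units. The constant depends on $\sigma,n,d$, but not on $m$.*
2. *Let $s>0$. Every function in the unit ball of the Hölder space $C^s([0,1]^n)$ is approximated within $\varepsilon$ by a $\sigma$-network with $\mathcal O(\varepsilon^{-n/(2s)}\log^3(1/\varepsilon))$ hidden units. The constant depends on $\sigma,n,s$.*

The dependence on $\varepsilon$ in the first part is unavoidable, since a ReLU network with $N$ units has at most $2^N$ linear pieces on a segment. The exponent in the second part is the optimal one for plain ReLU networks (Lu et al., 2021). Combining Corollary 4.1 with Theorem 3.2, applied to the sequence $\sqrt{\varepsilon_N}$, gives a dichotomy.

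**Corollary 4.2.** *For $\alpha\ge0$, let $\mathcal A_\alpha$ be the class of continuous non-polynomial $\sigma$ with $\sigma(t)\in\mathcal O(|t|^\alpha)$ as $|t|\to\infty$. There is a sequence $\varepsilon_N\to0$ such that $E_N^\sigma(x^2)\in\mathcal O(\varepsilon_N)$ for each $\sigma\in\mathcal A_\alpha$ if and only if $\alpha\le1$. In that case we may take $\varepsilon_N=\exp(-N^{1/4})$.*

Theorems 3.1 and 3.3 show that there is no limit to the advantage of skip connections. For a suitable bounded $\sigma$, residual networks approximate ReLU with $\mathcal O(\log(1/\varepsilon))$ units, while plain networks need more than any prescribed function of $1/\varepsilon$.

Such a $\sigma$ cannot have a non-zero derivative at any point. If it had one, a single unit would approximate the identity arbitrarily well, as in Kidger & Lyons (2020). More generally, whenever such a point exists, Theorem 3.1 also holds for plain networks of width $7$.

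Almira et al. (2021) also prove arbitrarily slow convergence, but they fix $\sigma$ and construct a bad target. In our lower bounds the target can be as simple as $x^2$. For mean-square rates with general activation functions, see Siegel & Xu (2020).

Theorem 3.1 is analogous to the Solovay–Kitaev theorem, by which a universal inverse-closed set of quantum gates is efficient up to polylogarithmic factors (Dawson & Nielsen, 2006). The proofs are unrelated. Ours borrows two older ideas: imprecise decisions inside an exact linear feedback loop can yield exponential accuracy (Daubechies et al., 2006), and restoring a signal at each step stops errors from accumulating (von Neumann, 1956).

## 5 A Feedback Approach for Proving the Upper Bound

We compute $\max(x,0)$ by repeatedly subtracting a rough estimate of the maximum from both arguments, and then doubling them. The smaller argument soon leaves every fixed interval, and Theorem 2.1 gives no control there. The following weak control turns out to be enough.

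**Definition 5.1.** An *$(M,R)$-limiter* is a function $g$ with $|g(t)-t|\le\frac18$ for $|t|\le10$, and $|g(t)|\le M$ for $|t|\le R$.

**Lemma 5.2.** *Let $\sigma$ be non-polynomial, and let $M>0$. There is $C=C(\sigma,M)$ with the following property. If an $(M,2^{k+1})$-limiter is computed by a program with two registers and $n_0$ hidden units, then a program with six registers and at most $k(C+2n_0)$ hidden units approximates $x_+$ within $2^{-k}$ on $[-1,1]$.*

*Proof.* Let $g$ be the limiter, and define
$$\Phi(s,t)=-6+\min\{1,(s+8)_+\}\,(t+6)_+ .$$
By Theorem 2.1, fix one-hidden-layer networks $\widetilde m$ and $\widetilde\Phi$ such that $|\widetilde m-\max|\le\frac14$ on $[-7,7]^2$, and $|\widetilde\Phi-\Phi|\le\frac18$ on $[-16,16]\times[-M,M]$. Start from $(u_0,v_0,p_0,q_0)=(x,0,x,0)$. For $0\le j<k$, put $c_j=\widetilde m(p_j,q_j)$ and
$$\begin{aligned}u_{j+1}&=2(u_j-c_j),& p_{j+1}&=\widetilde\Phi\big(2(p_j-c_j),\,g(u_{j+1})\big),\\ v_{j+1}&=2(v_j-c_j),& q_{j+1}&=\widetilde\Phi\big(2(q_j-c_j),\,g(v_{j+1})\big).\end{aligned}$$
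This uses four registers for the state and two spare registers. Clearly $u_j-v_j=2^jx$. We claim that
$$|\max(u_j,v_j)|\le1,\qquad|p_j-\max(u_j,-6)|\le\tfrac14,\qquad|q_j-\max(v_j,-6)|\le\tfrac14. \tag{1}$$

This holds for $j=0$. If it holds for $j$, then $|c_j-\max(u_j,v_j)|\le\frac12$. This gives the first inequality for $j+1$, as well as $|c_j|\le\frac32$. Hence $|u_{j+1}|\le1+2^{j+1}\le2^{k+1}$, so $|g(u_{j+1})|\le M$.

Let $\hat p=2(p_j-c_j)\in[-16,16]$. If $u_j\ge-6$, then $|\hat p-u_{j+1}|\le\frac12$. If $u_j<-6$, then both $\hat p$ and $u_{j+1}$ are less than $-8$. In particular, $\hat p>-8$ implies $u_{j+1}\in[-9,1]$, and hence $|g(u_{j+1})-u_{j+1}|\le\frac18$. There are three cases.

- If $\hat p\le-8$, then $u_{j+1}<-6$ and $\Phi(\hat p,g(u_{j+1}))=-6$.
- If $-8<\hat p<-7$, then $u_{j+1}$ and $g(u_{j+1})$ are less than $-6$, and again $\Phi(\hat p,g(u_{j+1}))=-6$.
- If $\hat p\ge-7$, then $\Phi(\hat p,g(u_{j+1}))=\max(g(u_{j+1}),-6)$.

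In each case the value of $\Phi$ is within $\frac18$ of $\max(u_{j+1},-6)$. This proves the second inequality for $j+1$, and the third follows by symmetry.

Finally, $\max(u_k,v_k)=v_k+2^kx_+$. By (1), the output $-2^{-k}v_k$ is within $2^{-k}$ of $x_+$. ∎

**Lemma 5.3.** *Let $\sigma$ be as in Theorem 3.1. There is $M$ such that for every $k\ge1$, a program with two registers and $\mathcal O(k)$ hidden units computes an $(M,2^k)$-limiter. If $\sigma$ is bounded or uniformly continuous, then $\mathcal O(1)$ hidden units suffice.*

*Proof.* Note that $\sigma$ is non-polynomial. If $\sigma$ is bounded, use Theorem 2.1 to approximate the identity on $[-10,10]$. The resulting network is bounded on $\mathbb R$.

If $\sigma$ is uniformly continuous, then $\sigma(\cdot+h)-\sigma$ is bounded for every $h$. It is non-constant for some $h$, since $\sigma$ is non-affine. Apply the previous case to this difference.

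In the remaining case, $\sigma$ is not Lipschitz. Consider the staircase function that equals $j$ on $[j-\frac14,j+\frac14]$ for each $j\in\mathbb Z$, and is linear in between. Let $S$ be a one-hidden-layer network within $\frac18$ of it on $[-91,91]$. Then $|S(t)|\le C_1(1+|t|)$ on $\mathbb R$ for some $C_1$.

Choose $a<b$ such that $D=\frac{\sigma(b)-\sigma(a)}{b-a}$ satisfies $|D|\ge2C_0C_1$. The function $\bar\sigma(t)=\frac1{b-a}\int_a^b\sigma(t+s)\,ds$ has $\bar\sigma'(0)=D$. So for small $h>0$, the function $(\bar\sigma(ht)-\bar\sigma(0))/(hD)$ is within $\frac1{16}$ of $t$ on $[-91,91]$. Replacing the integral by a sufficiently fine Riemann sum gives a network
$$g_0(t)=\frac1{hD}\Big(\frac1r\sum_{i=1}^r\sigma(ht+s_i)-\bar\sigma(0)\Big)$$
that is within $\frac18$ of $t$ on $[-91,91]$. On all of $\mathbb R$, we have $|g_0(t)|\le M_0+C_0|t|/|D|$ for some $M_0$.

Therefore $G=S\circ g_0$ satisfies $|G(t)|\le M_1+|t|/2$ for some $M_1$. Its $k$-th iterate satisfies
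$$|G^k(t)|\le2M_1+2^{-k}|t|.$$
Moreover, $G$ maps $[j-\frac18,j+\frac98]$ into itself for every integer $-90\le j<90$. Hence $|G^k(t)-t|\le\frac98$ on $[-90,90]$, for every $k$. Thus $G^k(9t)/9$ is a $(2M_1+1,2^k)$-limiter. ∎

**Proof of Theorem 3.1.** Apply Lemmas 5.2 and 5.3 with $k=\lceil\log_2(2/\varepsilon)\rceil$. Then convert the program to a residual network as in Section 2.1, with additional error at most $\varepsilon/2$. ∎

## 6 A Steering Approach for Proving the Lower Bounds

**Outline of strategy.** Consider a network with one input $t\in[0,1]$. Going through its units in order, we replace each output by an affine function $y_i(t)$ of our choice. Every pre-activation then becomes an affine function $z_i(t)$. If some $t$ satisfies
$$\sigma(z_i(t))=y_i(t)\quad\text{for all }i, \tag{2}$$
then by induction on $i$, the original and modified networks agree at $t$. This reduces a problem about deep networks to a system of equations without any composition.

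We construct $\sigma$ as a series of very fine random oscillations. We solve (2) by shrinking an interval of values of $t$, fixing the sign of one term of the series at a time, as in a greedy expansion in a non-integer base. Since the weights are unrestricted, a pre-activation may be huge, almost constant, or almost equal to another one. The hypotheses of Lemma 6.3 deal with these three possibilities.

### 6.1 Construction of the activation function

For an affine function $z(t)=u+wt$, write $\|z\|=|u|+|w|$. The coefficients of $z_i$ are always denoted by $u_i,w_i$.

**Lemma 6.1.** *Given at most $M$ affine functions $z_i$, where $M\ge1$, and a closed interval $I\subseteq[0,1]$, there is a closed subinterval of length at least $\frac{|I|}{6M}$ on which $|z_i(t)|\ge\frac{|I|}{18M}\|z_i\|$ for all $i$.*

*Proof.* Cut $I$ into $M+1$ equal pieces. The interior of some piece contains no zero of any non-constant $z_i$. On its middle third $I'$ we have $|z_i(t)|\ge|w_i||I'|$, so $\|z_i\|\le|z_i(t)|+2|w_i|\le3|z_i(t)|/|I'|$. ∎

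**Lemma 6.2.** *Let $N\ge1$, $R\ge1$ and $0<\eta\le1$. There are $\ell>0$ and a Lipschitz function $\psi:\mathbb R\to[-1,1]$, vanishing outside $(-3R,3R)$, with the following property. Take at most $N$ affine functions $z_i$ with $|u_i|\le R$ and $1/R\le|w_i|\le R$. Take signs $s_i\in\{\pm1\}$ such that $s_i=s_j$ whenever $|u_i-u_j|<\eta$. Then there is a closed interval of length $\ell$ in $[0,\eta]$ on which $\psi(z_i(t))=s_i$ for all $i$.*

See Appendix A for the proof.

Call $B:\mathbb R\to[1,\infty)$ an *envelope* if $B$ is even and non-decreasing on $[0,\infty)$, and $\log B$ is $1$-Lipschitz. Fix an envelope $B$, and let $\lambda=\frac9{10}$. Fix a continuous $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

Start with $\sigma_0=0$, $N_0=R_0=L_0=\ell_0=1$, $\kappa_0=\frac12$, and the function $H=1$ on $[-3,3]$. At stage $b=1,2,\dots$, make the following choices in order.

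1. Choose an integer $N_b>N_{b-1}$, and then $0<\kappa_b\le\min(\kappa_{b-1},\ell_{b-1})$.
2. Choose $R_b$ such that
$$\kappa_b^2R_b\ge4R_{b-1}+2L_{b-1}\lambda^{-b-1}. \tag{3}$$
Extend $H$ to an even continuous function on $[-3R_b,3R_b]$ that is linear on $[3R_{b-1},3R_b]$, with $H(3R_b)=\lambda^{-b}$. Define the compact set
$$\mathcal Z_b=\{z:\|z\|\le R_b,\ |w|\ge1/R_b\}.$$
3. Choose $0<d_b<\kappa_b/R_b$ so small that, for every $J<b$, each of the functions
$$\sigma_J(z(t))\qquad\text{and}\qquad\sum_{J<c<b}\chi(R_{c+1}|w|)\,\phi_c(u)$$
on $\mathcal Z_b\times[0,1]$ changes by at most $\lambda^b$ when $z$ and $t$ each change by at most $d_b$.
4. Let $\eta_b=\kappa_bd_b/(18N_b^3)$, and obtain $\psi_b,\ell_b$ from Lemma 6.2 with parameters $N_b,R_b,\eta_b$. Put
$$\phi_b=\lambda^bHB\psi_b,\qquad\sigma_b=\sigma_{b-1}+\phi_b,\qquad L_b=L_{b-1}+\operatorname{Lip}(\phi_b).$$

We may require $N_b$ to be large, and $\kappa_b,d_b$ to be small, in terms of anything chosen earlier. The proofs of the two theorems will add finitely many such requirements at each stage.

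Define $\sigma=\sum_{b\ge1}\phi_b$ and $a_b=\lambda^bHB$. Then
$$a_b\ge\lambda^bB\ge\lambda^b,\qquad\sum_{c\ge b}|\phi_c|\le10a_b,\qquad\sum_{c\ge1}|\phi_c|\le10B. \tag{4}$$
For the last bound, let $k\ge1$ be minimal with $|t|\le3R_k$. Then $\phi_c(t)=0$ for $c<k$, and $H(t)\le\lambda^{-k}$. The series converges locally uniformly, so $\sigma$ is continuous, and $|\sigma|\le10B$.

Finally, for $J\ge0$ and affine $z$, define the number
$$P_J(z)=\sum_{c>J}\chi(R_{c+1}|w|)\,\phi_c(u).$$
It collects the terms of $\sigma-\sigma_J$ that are almost constant along $z$. For $z\in\mathcal Z_b$, the terms with $c\ge b$ vanish, so $P_J(z)$ is the sum in step 3. For constant $z$, it equals $\sigma(u)-\sigma_J(u)$.

### 6.2 The steering lemma

Whenever $J$ is fixed, we write $\delta=\lambda^{J+2}$ and $\kappa=\kappa_{J+2}$.

**Lemma 6.3.** *Fix $J\ge0$. Take at most $N_{J+2}$ affine functions $z_i$, a closed interval $I\subseteq[0,1]$ of length at least $\kappa$, and functions $e_i:I\to\mathbb R$. Suppose that for all $i,j$ and all $t,t'\in I$:*

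- **(S1)** $|z_i(t)|\ge\kappa\|z_i\|$.
- **(S2)** $|e_i(t)|\le5\delta B(z_i(t))$.
- **(S3)** $|e_i(t)|\le5a_b(z_i(t))$ *whenever $b\ge J+3$ and $|w_i|<1/R_{b-1}$.*
- **(S4)** $|e_i(t)-e_j(t')|\le5a_b(z_i(t))$ *whenever $b\ge J+2$, $z_i,z_j\in\mathcal Z_b$, $\|z_i-z_j\|\le d_b$ and $|t-t'|\le d_b$.*

*Then there is $t\in I$ such that*
$$\sigma(z_i(t))=\sigma_J(z_i(t))+P_J(z_i)+e_i(t)\qquad\text{for all }i.$$

*Proof.* If $z_i$ is constant, then (S3) forces $e_i=0$, and the equation holds for every $t$. Discard such $i$. Each remaining $z_i$ lies in $\mathcal Z_b$ for all large $b$. Define the residuals
$$r_{i,b}(t)=\sigma_J(z_i(t))+P_J(z_i)+e_i(t)-\sigma_{b-1}(z_i(t)).$$
We construct closed intervals $I=I_{J+2}\supseteq I_{J+3}\supseteq\cdots$, with $|I_b|\ge\kappa_b$, such that
$$|r_{i,b}(t)|\le10a_b(z_i(t))\qquad\text{whenever }t\in I_b\text{ and }z_i\in\mathcal Z_b. \tag{5}$$
Letting $b\to\infty$ at a common point of these intervals then proves the lemma.

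*Step 1: the first stage of each $z_i$.* Let $b\ge J+2$ be minimal with $z_i\in\mathcal Z_b$. We show that the bound in (5) holds on all of $I$. Write $\chi_c=\chi(R_{c+1}|w_i|)$. Then
$$r_{i,b}(t)=e_i(t)+\sum_{J<c<b}D_c,\qquad D_c=\chi_c\phi_c(u_i)-\phi_c(z_i(t)).$$
If $\chi_{b-1}\ne0$, then $|w_i|<2/R_b$. So by (3),
$$|D_{b-1}|\le2L_{b-1}/R_b+a_{b-1}(z_i(t))\le3a_b(z_i(t)).$$
It remains to bound $|e_i(t)|$ by $5a_b(z_i(t))$, and $\sum_{J<c\le b-2}|D_c|$ by $a_b(z_i(t))$. By the minimality of $b$, one of the following holds.

- $b=J+2$. The sum is empty, and (S2) bounds $e_i$.
- $b\ge J+3$ and $|w_i|<1/R_{b-1}$. Then (S3) bounds $e_i$. Also $\chi_c=1$ for $c\le b-2$, so the sum is at most $L_{b-2}/R_{b-1}\le\lambda^b$.
- $b\ge J+3$ and $\|z_i\|>R_{b-1}$. By (S1) and (3), $|z_i(t)|\ge3R_{b-2}$. Hence $a_b(z_i(t))\ge\lambda^2B(z_i(t))$, and (S2) bounds $e_i$. For $c\le b-2$ we have $\phi_c(z_i(t))=0$. If $\chi_c\ne0$, then $|w_i|\le1$, so $|u_i|>R_{b-1}-1\ge3R_{b-2}$ and $\phi_c(u_i)=0$. Thus the sum vanishes.

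*Step 2: passing from $b$ to $b+1$.* Suppose $I_b$ has been constructed, and consider only those $i$ with $z_i\in\mathcal Z_b$. If there are none, put $I_{b+1}=I_b$. Otherwise, apply Lemma 6.1 to the differences $z_i-z_j$. We get $t^*$ with $[t^*,t^*+\eta_b]\subseteq I_b$ and
$$|z_i(t^*)-z_j(t^*)|\ge\frac{\kappa_b}{18N_b^2}\|z_i-z_j\|.$$
Join $i$ and $j$ by an edge if $|z_i(t^*)-z_j(t^*)|<\eta_b$. Along an edge, $\|z_i-z_j\|<d_b/N_b$. Hence $\|z_i-z_j\|\le d_b$ within each connected component.

In each component, choose one index $j$, and give every $i$ in the component the sign $s_i$ of $r_{j,b}(t^*)$, taking $+1$ if this value is zero. For $t\in[t^*,t^*+\eta_b]$, condition (S4) and the choice of $d_b$ give
$$|r_{i,b}(t)-r_{j,b}(t^*)|\le5a_b(z_i(t))+3\lambda^b\le8a_b(z_i(t)).$$
Together with (5), this yields
$$-8a_b(z_i(t))\le s_ir_{i,b}(t)\le10a_b(z_i(t)).$$

Apply Lemma 6.2 to the functions $z_i(t^*+\cdot)$. It gives an interval $I_{b+1}\subseteq[t^*,t^*+\eta_b]$, of length $\ell_b\ge\kappa_{b+1}$, on which $\psi_b(z_i(t))=s_i$. On this interval,
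$$|r_{i,b+1}(t)|=|s_ir_{i,b}(t)-a_b(z_i(t))|\le9a_b(z_i(t))=10a_{b+1}(z_i(t)).$$
The indices with $z_i\in\mathcal Z_{b+1}\setminus\mathcal Z_b$ are covered by Step 1. This proves (5) for $b+1$. ∎

**Remark 6.4.** The function $\sigma$ is non-polynomial. To see this, apply Lemma 6.3 with $J=0$, $I=[0,1]$, and the single function $z(t)=u+t$, where $u\ge1$. Here $P_0(z)=0$, and we may take $e=0$ or $e=\lambda^2$. So $\sigma$ takes both of these values on every interval $[u,u+1]$ with $u\ge1$.

### 6.3 Proof of Theorem 3.2

Take $B(t)=\inf_s\Psi(s)\exp((|t|-|s|)_+)$. This is an envelope with $B\le\Psi$. Considering $|s|\ge|t|/2$ and $|s|<|t|/2$ separately shows that $B(t)/|t|\to\infty$. Since $\sigma$ and $\sigma/10$ give the same networks, it suffices to prove the lower bound for $\sigma$.

*Step 1: a line through three points.* Fix $J$, and write $L=L_J$. Choose $K\ge3R_J$ such that $4Ls\le\delta B(s)$ for all $s\ge K$. This is the only use of superlinear growth. Put $\theta=\theta_J=\delta/(4LK)$.

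Given an affine $z$, let $q^0$ be the affine function that interpolates $\sigma_J\circ z$ at $0,\theta$, and let $q^1$ be the one that interpolates it at $\theta,1$. With $B_0=B(z(0))$ and $B_1=B(z(1))$, define
$$Q_z=\frac{\theta B_1q^0+B_0q^1}{B_0+\theta B_1},\qquad e_z=Q_z-\sigma_J\circ z.$$
The value $e_z(t)$ is continuous in $(z,t)$. As a function of $t$, it is $2L|w|$-Lipschitz and vanishes at $\theta$. We claim that
$$|e_z(t)|\le\delta B(z(t))\qquad\text{if }t\in\{0,\theta,1\}\text{ or }|z(t)|\ge K. \tag{6}$$

The error of $q^0$ at $1$ is at most $2L|w|$, and the error of $q^1$ at $0$ is at most $2L|w|\theta$. So for $t\in\{0,1\}$,
$$\frac{|e_z(t)|}{B(z(t))}\le\frac{2L|w|\theta}{B_0+\theta B_1}.$$
If $|w|\le2K$, this is at most $4LK\theta=\delta$. Otherwise, $B_0+\theta B_1\ge\theta B(|w|/2)$, and the choice of $K$ gives the same bound.

Next, suppose $|z(t)|\ge K$. If $q\in\{q^0,q^1\}$ has an interpolation node $t'$ with $|z(t')|\le3R_J$, then
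$$|q(t)-\sigma_J(z(t))|\le2L|z(t)-z(t')|\le4L|z(t)|\le\delta B(z(t)).$$
If it has no such node, then $q(t)=0=\sigma_J(z(t))$. This proves (6).

Let $N=N_{J+2}$ and $\Gamma=36NKL/\delta$. For each $J$, we add three requirements to the construction:

- $\varepsilon_{N'}\le\theta_J^2$ for all $N'\ge N_{J+1}$.
- $\kappa_{J+2}\le\theta^2\Gamma^{-N}/(18N)$.
- For every $b>J$, the function $e_z(t)$ is added to the list in step 3 of stage $b$.

These are permissible because $L,K,\theta$ and $e_z$ are determined at the end of stage $J$.

*Step 2: every network has three collinear values.* Let $F$ be a $\sigma$-network on $[0,1]$ with at most $N$ hidden units. Define affine functions recursively by
$$z_i(t)=A_i(t,y_1(t),\dots,y_{i-1}(t)),\qquad y_i=P_J(z_i)+Q_{z_i}.$$
At every solution of (2), $F$ agrees with the affine function $A(t,y_1(t),y_2(t),\dots)$.

Consider the $N+1$ numbers $h=\theta^2\Gamma^{-k}$, for $0\le k\le N$. For each $i$, at most one of them satisfies $\delta/(2L)<|w_i|h<18NK$. Fix an $h$ that satisfies this for no $i$.

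Let $\tau\in\{0,\theta,1\}$. Apply Lemma 6.1 to an interval of length $h$ in $[0,1]$ with endpoint $\tau$. We obtain an interval $I$ of length at least $\kappa$ on which $|z_i(t)|\ge h\|z_i\|/(18N)$. We check the hypotheses of Lemma 6.3 for $e_i=e_{z_i}$.

Conditions (S1) and (S4) follow from the added requirements. Condition (S3) follows from $|e_i|\le2L|w_i|$ and (3).

For (S2), if $|w_i|h\ge18NK$, then $|z_i|\ge K$ on $I$, and (6) applies. Otherwise $|w_i|h\le\delta/(2L)\le\frac12$. Since $\log B$ is $1$-Lipschitz, (6) then gives
$$|e_i(t)|\le\delta B(z_i(\tau))+\delta\le3\delta B(z_i(t)).$$

Thus (2) has a solution in $I$. Consequently, $F$ agrees with a single affine function at three points $t_0,t_1,t_2$ within $\theta^2$ of $0,\theta,1$ respectively.

*Step 3: the lower bound.* A non-affine Lipschitz function $f$ is non-affine on some segment. Its restriction to that segment is differentiable at some point, and differs from the tangent line at another point. Parametrize the segment between these two points by $[0,1]$. Then $f'(0)\ne f(1)-f(0)$, and any network restricts to a one-input network with the same units.

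If $\|f-F\|_\infty\le\varepsilon$, then Step 2 gives
$$\left|\frac{f(t_1)-f(t_0)}{t_1-t_0}-\frac{f(t_2)-f(t_0)}{t_2-t_0}\right|\le\frac{8\varepsilon}{\theta_J}.$$
As $J\to\infty$, we have $\theta_J\to0$, and the left side tends to $|f'(0)-f(1)+f(0)|>0$, uniformly in the choice of the three points. So there is $c_f>0$ such that, for all large $J$ and all $N_{J+1}\le N'\le N_{J+2}$,
$$E^\sigma_{N'}(f)\ge c_f\theta_J\ge\theta_J^2\ge\varepsilon_{N'}.$$
These ranges cover all sufficiently large $N'$. ∎

### 6.4 Proof of Theorem 3.3

Take $B=1$, so that $|\sigma|\le10$. Fix $J$, and put
$$N=N_{J+2},\qquad\gamma=\delta/60,\qquad D=\lceil6NR_JL_J/\delta\rceil.$$
For each $J$, we require that $\varepsilon_{N'}\le\delta^2$ for all $N'\ge N_{J+1}$, and that
$$\kappa_{J+2}\le\min\Big\{\frac{\gamma}{72N^2},\ \frac{\delta^2D^{-N}}{18N}\Big\}.$$
Let $F$ be a plain network on $[0,1]$ with at most $N$ hidden units. We will find $t,t'\in[0,\delta^2]$ such that
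$$F(t')-F(t)=\gamma\,(F(1)-F(0)). \tag{7}$$

*Step 1: choosing the affine functions.* Let $\zeta_i$ and $\zeta_i'$ be the true pre-activations of unit $i$ at the inputs $0$ and $1$. We define $z_i,y_i$ layer by layer, maintaining three properties.

- **(a)** $|\zeta_i-z_i(t)|$ and $|\zeta'_i-z_i(t)|$ are at most $|w_i|/\kappa$, for $t\in[0,1]$.
- **(b)** $|\zeta_i-\zeta_j|$ and $|\zeta_i'-\zeta_j'|$ are at most $\|z_i-z_j\|/\kappa$, if $i,j$ are in the same layer.
- **(c)** $|w_i-w_j|\ge\kappa|w_j|$, if $j$ is in an earlier layer than $i$.

In the first layer, $z_i$ is the true pre-activation, and these properties hold. Put $X_0=[0,\delta^2]$.

Suppose the $z_i$ of layer $l$ are defined. Each $\sigma_J\circ z_i$ has total variation at most $6R_JL_J$. Cut $X_{l-1}$ into $D$ equal pieces. On one piece $X_l$, each of these functions oscillates by at most $\delta$. Fix $\tau_l\in X_l$. For $i$ in layer $l$, set
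$$p_i=\sigma_J(z_i(\tau_l))+P_J(z_i),\qquad v_i=\sigma(\zeta_i)-p_i,\qquad v_i'=\sigma(\zeta_i')-p_i.$$
By (4), $|v_i|,|v_i'|\le30$.

If layer $l$ is not the last, set
$$y_i(t)=p_i+\mu t\,(v_i+\nu v_i'),$$
where $\nu\in[0,1]$ and $\mu\in[\gamma/2,\gamma]$ are common to the layer and are chosen as follows. For a unit $k$ in the next layer, $u_k=A_k(p)$ does not depend on $\mu,\nu$. Its slope is
$$w_k=\mu(\alpha_k+\nu\alpha_k'),\qquad\text{where }\alpha_k=\zeta_k-u_k,\quad\alpha_k'=\zeta_k'-u_k.$$
Choose $\nu$ by applying Lemma 6.1, with $M=N^2$, to the functions $\nu\mapsto\alpha_k+\nu\alpha_k'$ and their pairwise differences. Then choose $\mu$ by applying it on $[\gamma/2,\gamma]$ to the functions $\mu\mapsto w_j-\mu(\alpha_k+\nu\alpha'_k)$, for $j$ in layers $1,\dots,l$. Since $\gamma/(36N^2)\ge2\kappa$, we obtain (c), together with
$$|w_k|\ge2\kappa(|\alpha_k|+|\alpha_k'|),\qquad|w_k-w_{k'}|\ge2\kappa(|\alpha_k-\alpha_{k'}|+|\alpha_k'-\alpha_{k'}'|).$$
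These imply (a) and (b) for layer $l+1$.

In the last layer we consider two options: $y_i=p_i+\gamma v_i$ for all $i$, or $y_i=p_i+\gamma v_i'$ for all $i$. The two resulting outputs are constants that differ by $\gamma(F(1)-F(0))$. So (7) follows if (2) has a solution in $X_0$ for each option.

*Step 2: solving (2).* Apply Lemma 6.1 to the last interval $X_l$. We obtain an interval $I$ of length at least $\kappa$ on which (S1) holds. For $i$ in layer $l$, equation (2) is the equation of Lemma 6.3 with
$$e_i(t)=\big[\sigma_J(z_i(\tau_l))-\sigma_J(z_i(t))\big]+m(t)v_i+m'(t)v_i'. \tag{8}$$
Here $m,m'$ are affine functions common to the layer. Their slopes, and their values on $[0,1]$, lie in $[0,\gamma]$. Thus $|e_i|\le\delta+60\gamma=2\delta$ on $I$, which gives (S2).

For the other two conditions, we need the comparison
$$a_b(s)\le a_b(z_i(t))/\delta\qquad\text{whenever }t\in I\text{ and }|s|\le2\|z_i\|/\kappa. \tag{9}$$
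To prove it, let $k\ge J+1$ be minimal with $|z_i(t)|\le3R_k$. By (S1) and (3), $|s|\le6R_k/\kappa^2\le3R_{k+1}$, so $H(s)\le\lambda^{-k-1}$. If $k=J+1$, this bound equals $1/\delta$. Otherwise $H(z_i(t))\ge\lambda^{-k+1}$. Both cases give (9). By (a), the numbers $|u_i|,|\zeta_i|,|\zeta_i'|$ are at most $\|z_i\|/\kappa$, so (9) applies to them.

For (S3), suppose $b\ge J+3$ and $|w_i|<1/R_{b-1}$. The bracket in (8) has absolute value at most $L_J|w_i|\le\lambda^b$. Each $\phi_c$ with $c\le b-2$ occurs in $p_i$ with coefficient $1$, evaluated at a point of $z_i([0,1])$. By (a), (3), (4) and (9),
$$|v_i|\le L_{b-2}|w_i|/\kappa+10a_{b-1}(\zeta_i)+10a_{b-1}(u_i)\le24\,a_b(z_i(t))/\delta.$$
The same holds for $v_i'$. Hence $|e_i(t)|\le2a_b(z_i(t))$.

For (S4), let $b,i,j,t,t'$ be as in that condition. Since $d_b<\kappa/R_b$, property (c) shows that $i$ and $j$ are in the same layer. By the choice of $d_b$, their brackets in (8) differ by at most $2\lambda^b$, and $|p_i-p_j|\le2\lambda^b$. By (b), $|\zeta_i-\zeta_j|\le1/R_b\le|w_i|$, so (9) also applies to $s=\zeta_j$. Therefore
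$$|v_i-v_j|\le2\lambda^b+L_{b-1}/R_b+10a_b(\zeta_i)+10a_b(\zeta_j)\le23\,a_b(z_i(t))/\delta.$$
As $d_b\le\lambda^b$, it follows that
$$|m(t)v_i-m(t')v_j|\le\gamma|v_i-v_j|+30\gamma d_b\le a_b(z_i(t)).$$
The primed terms satisfy the same bound. Hence $|e_i(t)-e_j(t')|\le4a_b(z_i(t))$. Lemma 6.3 now applies to both options, which proves (7).

*Step 3: the lower bound.* Restrict $f$ to a segment, parametrized by $[0,1]$, with $f(0)\ne f(1)$. If $\|f-F\|_\infty\le\varepsilon$, then (7) gives
$$\frac{\delta}{60}\big(|f(1)-f(0)|-2\varepsilon\big)\le2\varepsilon+\operatorname{Lip}(f)\,\delta^2.$$
For all large $J$, this forces $\varepsilon\ge c_f\delta\ge\delta^2$, with $c_f>0$ independent of $J$. Thus $E^{\sigma,\mathrm{plain}}_{N'}(f)\ge\varepsilon_{N'}$ for $N_{J+1}\le N'\le N_{J+2}$. ∎

## 7 Conclusion and Further Remarks

For continuous activation functions of at most linear growth, universality implies efficiency, provided that the network can correct the errors of its own units through skip connections. With any superlinear growth allowance, or without skip connections, no rate can be guaranteed.

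We have not determined the optimal powers of the logarithms. In particular, does some activation function of linear growth need nearly $\log^2(1/\varepsilon)$ units to approximate ReLU? Also, our lower bounds find rare bad inputs, so they are specific to the uniform norm. What is the best rate in $L^2$ that deep networks can guarantee for every continuous non-polynomial activation function?

## Appendix A: Random sign patterns and the proof of Lemma 6.2

Call a family $(z_i,s_i)$ that satisfies the hypotheses a *configuration*. By repeating members, we may assume that it has exactly $N$ of them.

Let $0<h<\eta/12$. Give the points of $h\mathbb Z\cap[-2R,2R]$ independent uniform signs, and give the other points of $h\mathbb Z$ the value $0$. Let $\psi$ be the piecewise linear interpolant.

Fix a configuration, and let $X=[0,\eta/(4R)]$. For $t\in X$, we have $|z_i(t)|\le5R/4$, and $|z_i(t)-z_j(t)|\ge\eta/2>6h$ whenever $s_i\ne s_j$. Call $t$ *good* if, for each $i$, all grid points within $3h$ of $z_i(t)$ have sign $s_i$. These demands are consistent, and they concern at most $7N$ points of $h\mathbb Z\cap[-2R,2R]$. So $t$ is good with probability at least $2^{-7N}$.

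Two points $t,t'$ involve disjoint sets of grid points unless $|z_i(t)-z_j(t')|\le6h$ for some $i,j$. For fixed $t'$, this excludes a set of $t$ of measure at most $12N^2Rh$. We can therefore choose greedily at least $|X|/(12N^2Rh)$ points whose events of being good are independent. The probability that no point of $X$ is good is thus at most $\exp(-c/h)$, where $c=c(N,R,\eta)>0$.

Choose a set of $\mathcal O(h^{-2N})$ configurations such that every configuration $(z_i,s_i)$ has a member $(\tilde z_i,s_i)$ in the set with $\|z_i-\tilde z_i\|\le h$ for all $i$. For small $h$, the union bound gives a realization of $\psi$ for which every member has a good point.

Let $t$ be good for $(\tilde z_i,s_i)$, and put $\ell=h/R$. For $t'\in[t,t+\ell]\subseteq[0,\eta]$, we have $|z_i(t')-\tilde z_i(t)|\le2h$. Both endpoints of a grid cell containing $z_i(t')$ therefore have sign $s_i$. Hence $\psi(z_i(t'))=s_i$. ∎

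## Appendix B: Proof of Corollary 4.1

Write $\Lambda=\log(1/\varepsilon)$. Say that an operation has *cost* $\mathcal O(U)$ if, for each fixed $C$, a $\sigma$-network with $\mathcal O(U)$ hidden units performs it within $\varepsilon^C$.

By Theorem 3.1 and scaling, ReLU on a range polynomial in $1/\varepsilon$ has cost $\mathcal O(\Lambda^2)$. The map $T$ of Theorem 2.2 is $2$-Lipschitz, so $\mathcal O(\Lambda)$ iterations amplify errors by a factor polynomial in $1/\varepsilon$. Computing all these iterates thus has cost $\mathcal O(\Lambda^3)$. By Theorem 2.2, affine rescaling, and the identity $4xy=(x+y)^2-(x-y)^2$, multiplication on such a range also has cost $\mathcal O(\Lambda^3)$.

For the first part, compute the $\binom{n+d}d$ monomials of degree at most $d$. The $m$ outputs are linear combinations of them and need no further hidden units.

For the second part, we use local Taylor polynomials as in Yarotsky (2017), together with the familiar device of splitting a grid index into a coarse part and a fine part. Let $q\ge2$ be an integer, let $K=q^2$, and define
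$$h_j(x)=(1-|Kx-j|)_+\qquad(0\le j\le K).$$
Let $f_{\mathbf j}$ be the Taylor polynomial of $f$ at $\mathbf j/K$ of degree $\lceil s\rceil-1$. The function
$$\tilde f(x)=\sum_{\mathbf j\in\{0,\dots,K\}^n}f_{\mathbf j}(x)\prod_{l=1}^nh_{j_l}(x_l)$$
is within $\mathcal O(K^{-s})$ of $f$. Choose $q\in\mathcal O(\varepsilon^{-1/(2s)})$ so that this error is at most $\varepsilon/2$.

For $0\le a\le q$, let $U_a$ be the trapezoid that equals $1$ when $Kx\in[aq-1,aq+q]$ and $0$ when $Kx\notin[aq-2,aq+q+1]$. For $0\le b<2q$, let
$$V_b(x)=\big(1-\operatorname{dist}(Kx-b,2q\mathbb Z)\big)_+.$$
Then $h_j=U_aV_b$, where $a=\lfloor j/q\rfloor$ and $b=j\bmod2q$. Each $U_a$ is a linear combination of four ReLU units. Since $\operatorname{dist}(y,2\mathbb Z)=T^k(y/2^k)$ on $[0,2^k]$, each $V_b$ has cost $\mathcal O(\Lambda^3)$.

Form the $\mathcal O(q^n)$ products $U_{\mathbf a}(x)=\prod_lU_{a_l}(x_l)$ and $V_{\mathbf b}(x)=\prod_lV_{b_l}(x_l)$. Expanding the Taylor polynomials gives bounded coefficients $c_{\alpha,\mathbf a,\mathbf b}$ such that
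$$\tilde f(x)=\sum_{|\alpha|<s}x^\alpha\sum_{\mathbf a}U_{\mathbf a}(x)\Big(\sum_{\mathbf b}c_{\alpha,\mathbf a,\mathbf b}V_{\mathbf b}(x)\Big).$$
Linear combinations need no hidden units. The formula therefore uses $\mathcal O(q^n)$ multiplications, nested to a depth bounded in terms of $n$ and $s$. All intermediate values and error amplification factors are polynomial in $1/\varepsilon$. The total cost is $\mathcal O(q^n\Lambda^3)=\mathcal O(\varepsilon^{-n/(2s)}\Lambda^3)$. ∎
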